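\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cc}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\abs}{\operatorname{abs}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\bx}{\bar{x}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{On Abs-smooth Forms for Piecewise Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
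Abs-smooth optimization requires an objective which is written in terms of
smooth operations and the absolute value. We ask which piecewise smooth
functions can be written in this way, and we prove that \emph{all} of them
can. Every continuous selection of finitely many $\cc^1$ functions is a
max-min of finitely many $\cc^1$ functions. If the given pieces are
$L$-smooth, the new ones are $5L$-smooth, regardless of their number and of
the dimension. We also characterize the functions that have a form whose
abs-linearizations are all convex; every convex piecewise smooth function
qualifies. With such a form, the abs-smooth Frank-Wolfe algorithm needs only
local solutions of its subproblems. With an arbitrary form, local solutions
can fail even for a linear objective, which disproves a conjecture of
Kreimeier, Pokutta, Walther, and Woodstock. The smoothness in our
representation theorems is sharp, since a convex piecewise quadratic function
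need not have any abs-smooth form of class $\cc^2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $C\subset\R^n$ be nonempty, compact, and convex, let
$f\colon\R^n\to\R$ be nonsmooth, and consider the problem
\begin{equation}
\label{e:p}
\min_{x\in C}\; f(x)\;.
\end{equation}
Kreimeier, Pokutta, Walther, and Woodstock \cite{KPWW23} showed that the
Frank-Wolfe method keeps its smooth rate $\cO(1/\sqrt t)$ on \eqref{e:p} if
$f$ is \emph{abs-smooth}, that is, if $f$ is evaluated by a straight-line
program of smooth operations and absolute values. Their algorithm, ASFW,
minimizes Griewank's \emph{abs-linearization} \cite{Gr13} in place of a linear
model. Tadinada, Pokutta, and Walther \cite{TPW26} later obtained the rate
$\cO(1/t)$ for convex objectives. Both results need the piecewise linear
subproblem to be solved globally, at least approximately. The available inner
solver guarantees this when the abs-linearization is convex, which does not
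follow from the convexity of $f$ \cite{TPW26}.

These hypotheses concern a program for $f$, and a function has many programs.
Every abs-smooth function is piecewise smooth in the sense of Scholtes
\cite{Sch12}, and the abs-smooth functions are customarily introduced as a
subclass. A general piecewise smooth function may choose among its pieces by
arbitrary tests, as long as the result is continuous. This suggests a question
which does not seem to have been raised:
\emph{which piecewise smooth functions possess an abs-smooth form, and which
possess one whose abs-linearizations are all convex?}

For affine pieces the answer is classical, since a continuous piecewise affine
function is a max-min of its pieces \cite{Ov02,Sch12}. The same holds for
smooth pieces near a point at which the active gradients are affinely
independent, see \cite{BKS95}. Without such a qualification it fails, as the
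selection $\max(x,0)^2$ of the functions $0$ and $x^2$ shows. One must
therefore admit new pieces. If the old and the new pieces are polynomials, one
arrives at the Pierce-Birkhoff conjecture, which was recently disproved by
Lai, Lim, and Ren \cite{LLR26}. The structure theorems that hold without a
qualification involve infinitely many pieces. For instance, a continuous
selection of functions with Lipschitz gradients is a difference of convex
functions \cite{VZ89}, and a weakly convex function is locally a maximum of a
compact family of smooth functions \cite[Chapter~10]{RW98}. Convexity of the
abs-linearization was studied by Walther and Griewank \cite{WG19}, for a fixed
form and in a neighborhood of the base point.

In this article, we answer the question without any qualification or algebraic
assumption. We prove that
\[
\cc^1_{\abs}(\R^n)=PC^1(\R^n)
\qquad\text{and}\qquad
\cc^{1,1}_{\abs}(\R^n)=PC^{1,1}(\R^n)\;,
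\]
and that the Lipschitz constant of the gradients grows by a factor of at most
five (Theorem~\ref{t:main}). We then show that a form with convex
abs-linearizations exists exactly when $f$ has no concave kink along any line.
In that case, a selection of $m$ pieces is a maximum of at most $m$ smooth
functions (Theorem~\ref{t:convex}). As a consequence, the rates of ASFW hold
for all continuous selections of $L$-smooth functions, with constants that do
not depend on the dimension or on the number of pieces. Both representation
theorems fail for $\cc^d$ with $d\ge2$ (Theorem~\ref{t:c2}). For this last
statement we adapt the construction of \cite{LLR26}.

The rest of this section fixes the function classes and recalls the
abs-linearization. Section~\ref{sec:form} constructs the abs-smooth form and
bounds its number of switching variables from both sides.
Section~\ref{sec:sub} turns to the subproblem of ASFW. It treats convex
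abs-linearizations (Section~\ref{sec:convex}), a model that is computable from
finitely many function values (Section~\ref{sec:model}), and convergence rates
(Section~\ref{sec:rates}). Section~\ref{sec:c2} contains the counterexample
for higher smoothness, and Section~\ref{sec:final} concludes.

\subsection{Abs-smooth and piecewise smooth functions}

We write $[m]=\{1,\dots,m\}$ and use the Euclidean norm. A function is of
class $\cc^{1,1}$ if its derivative is locally Lipschitz, and it is
\emph{$L$-smooth} if its gradient is $L$-Lipschitz on $\R^n$. The superscript
$d$ stands for a positive integer or for the symbol $1,1$.

\begin{definition}[$\cc^d_{\abs}(\R^n)$, see \cite{KPWW23}]
An \emph{abs-smooth form} of class $\cc^d$ for $f\colon\R^n\to\R$ is a
representation
\begin{equation}
\label{e:form}
z=F(x,z,|z|)\;,\qquad f(x)=\varphi(x,z)\;,
\end{equation}
where $F\in\cc^d(\R^{n+2s},\R^s)$, $\varphi\in\cc^d(\R^{n+s},\R)$, and $F_i$
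depends only on $x$ and on $z_j,|z_j|$ for $j<i$. The $z_i$ are the
\emph{switching variables}. We denote by $\cc^d_{\abs}(\R^n)$ the set of
functions which have such a form.
\end{definition}

\begin{definition}[$PC^d(\R^n)$]
A function $f$ is a \emph{continuous selection} of the \emph{pieces}
$f_1,\dots,f_m$ if it is continuous and $f(x)\in\{f_1(x),\dots,f_m(x)\}$ for
all $x$. We denote by $PC^d(\R^n)$ the set of continuous selections of
finitely many functions in $\cc^d(\R^n)$.
\end{definition}

Scholtes only requires a selection near each point, but on compact sets this
makes no difference. If $f$ is piecewise $\cc^d$ in his sense near $C$, cover
$C$ by finitely many open sets on which $f$ is a selection. Take smooth
functions $\chi_k$ with compact supports in these sets and $\sum_k\chi_k=1$
near $C$. Then $\sum_k\chi_kf$ lies in $PC^d(\R^n)$ and equals $f$ near $C$.

Replacing $|z_i|$ in \eqref{e:form} by $\sigma_iz_i$ for
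$\sigma\in\{-1,1\}^s$ produces $2^s$ pieces, so
$\cc^d_{\abs}(\R^n)\subset PC^d(\R^n)$. We will also use that a continuous
selection of $\cc^1$ functions has directional derivatives, and that
$f'(x;u)=\langle\nabla f_i(x),u\rangle$ for some $i$ with $f_i(x)=f(x)$
\cite[Section~4.1]{Sch12}.

\subsection{The abs-linearization}

Fix a form \eqref{e:form} and a point $\bx$. Replace $F$ and $\varphi$ by
their first-order Taylor polynomials at the arguments belonging to $\bx$, and
keep the absolute values. The result is the \emph{piecewise linear model}
$f_{PL,\bx}$, and $\Delta f(\bx;u)=f_{PL,\bx}(\bx+u)-f(\bx)$ is the
\emph{abs-linearization}. By \cite[Section~3.2]{Gr13},
\begin{equation}
\label{e:dir}
\Delta f(\bx;u)=f'(\bx;u)\qquad\text{for all sufficiently small }u\;.
\end{equation}
For a form of class $\cc^{1,1}$, \cite[Proposition~1]{Gr13} provides a
constant $\gamma$ such that
\begin{equation}
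\label{e:gamma}
|f(x)-f_{PL,\bx}(x)|\le\gamma\|x-\bx\|^2\qquad\text{for all }x,\bx\in C\;.
\end{equation}
Given $x_0\in C$ and step sizes $\alpha_t\in(0,1]$, ASFW iterates
\begin{equation}
\label{e:asfw}
v_t\in\argmin_{v\in C}\Delta f(x_t;\alpha_t(v-x_t))\;,\qquad
x_{t+1}=x_t+\alpha_t(v_t-x_t)\;.
\end{equation}
Its progress is measured by the \emph{generalized Frank-Wolfe gap}
$G_t=-\Delta f(x_t;\alpha_t(v_t-x_t))/\alpha_t$.

The forms that we construct are all of the following kind.

\begin{lemma}
\label{l:gates}
Let $f$ be computed from $h_1,\dots,h_N\in\cc^d(\R^n)$ by linear combinations
and $q$ binary maxima or minima. Then $f$ has a form of class $\cc^d$ with
$q+1$ switching variables. Its model $f_{PL,\bx}$ is obtained by replacing
each $h_j$ with its tangent at $\bx$.
\end{lemma}
\begin{proof}
The maximum and minimum of $a$ and $b$ are $(a+b\pm|a-b|)/2$. Introduce the
switching variable $a-b$ for each such operation, and one more for the output.
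Each $F_i$ is then a linear combination of the $h_j(x)$ and of the $|z_k|$
with $k<i$, so linearizing $F$ only affects the $h_j$.
\end{proof}

The model depends on the form and not only on the function.

\begin{example}[A linear function]
\label{ex:lin}
The function $f(x)=x$ on $\R$ has the form
\[
z_1=x+x^3\;,\qquad z_2=x\;,\qquad z_3=x+|z_1|-(1+x^2)|z_2|\;,\qquad f(x)=z_3\;.
\]
At a point $a>0$, this form yields
\[
f_{PL,a}(x)=x+\big|(1+3a^2)x-2a^3\big|-(1+a^2)|x|-2a^2(x-a)\;.
\]
Let $b(a)=2a^3/(1+3a^2)\in(0,a)$. The model equals $x$ for $x\ge b(a)$ and has
slope $-1-6a^2$ on $[0,b(a)]$. Hence $b(a)$ is a strict local minimizer of the
model.
\end{example}

\section{An abs-smooth form for piecewise smooth functions}
\label{sec:form}

Throughout this section, $f$ is a continuous selection of
$f_1,\dots,f_m\in\cc^1(\R^n)$. Section~\ref{sec:motiv} explains the
construction, Section~\ref{sec:over} supplies the estimates, and
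Section~\ref{sec:repr} combines them.

\subsection{Motivating the construction}
\label{sec:motiv}

We record the pieces which lie on or above the graph of $f$ by setting
\[
I(x)=\{i\in[m]: f_i(x)\ge f(x)\}\;,\qquad
\mathcal I=\{I(x):x\in\R^n\}\;,\qquad
A_I=\{x: I(x)=I\}\;.
\]
Since some piece is active at each point, $\min_{i\in I}f_i=f$ on $A_I$. For
affine pieces one also has $\min_{i\in I}f_i\le f$ everywhere, and therefore
$f=\max_{I\in\mathcal I}\min_{i\in I}f_i$. This is the argument of
\cite{Ov02}. For curved pieces, $\min_{i\in I}f_i$ can overshoot $f$ outside
of $A_I$.

Lipschitz continuity bounds this overshoot by a multiple of the distance to
$A_I$. That is not enough, because subtracting a distance function creates new
kinks. The key observation is that the overshoot is of \emph{higher} order in
the distance, however irregular $A_I$ may be. It can then be removed by a
differentiable correction which vanishes on $A_I$.

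\subsection{Bounding and removing the overshoot}
\label{sec:over}

For two points $x,y\in\R^n$ and $t\in[0,1]$, we write
\begin{equation}
\label{e:seg}
g(t)=f(x+t(y-x))\;,\qquad g_k(t)=f_k(x+t(y-x))\;.
\end{equation}
Let $\Omega(x,y)$ be the sum of the lengths of the $m$ intervals
$g_k'([0,1])$. Every interval longer than $\Omega(x,y)$ thus contains a slope
which no $g_k$ attains. The next lemma extends \cite[Lemma~4.1]{Ov02} to
curved pieces.

\begin{lemma}[Overshoot]
\label{l:over}
For all $x,y\in\R^n$,
\[
\min_{i\in I(x)}f_i(y)-f(y)\le\Omega(x,y)\;.
\]
If the pieces are $L$-smooth, the left-hand side is also at most $L\|y-x\|^2$.
\end{lemma}
\begin{proof}
Let $\beta=g(1)-g(0)$ and $\eta>0$. For a function $q\in\cc^1([0,1])$ with
$q(0)=0$ and $q(1)>\beta$, set
\begin{equation}
\label{e:h}
h=g-g(0)-q\;,\qquad h_k=g_k-g(0)-q\;.
\end{equation}
Then $h(0)=0>h(1)$. Let $\tau<1$ be the last zero of $h$, so that $h<0$ on
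$(\tau,1]$. Some $h_k$ agrees with $h$ along a sequence decreasing to $\tau$.
For this index,
\begin{equation}
\label{e:cross}
h_k(\tau)=0\qquad\text{and}\qquad h_k'(\tau)\le0\;.
\end{equation}

For the first claim, take $q(t)=\sigma t$ with a slope
$\sigma\in(\beta,\beta+\Omega(x,y)+\eta]$ which no piece attains. Then $h_k'$
has no zero, so it is negative on $[0,1]$ by \eqref{e:cross}. It follows that
$h_k(0)\ge0\ge h_k(1)$. The first inequality says that $k\in I(x)$, and the
second gives
\[
f_k(y)\le g(0)+\sigma\le f(y)+\Omega(x,y)+\eta\;.
\]

For the second claim, let $K=L\|y-x\|^2$ and
$q(t)=(\beta+\eta)t+\frac K2t(1-t)$. Since $g_k'$ is $K$-Lipschitz, $h_k'$ is
nondecreasing and $2K$-Lipschitz. Now \eqref{e:cross} yields $h_k(0)\ge0$ and
$h_k(1)\le K(1-\tau)^2\le K$. Hence $k\in I(x)$ and $f_k(y)\le f(y)+K+\eta$.
In both cases, we conclude by letting $\eta\downarrow0$.
\end{proof}

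The corrections are built from a smooth substitute for the squared distance.
We obtain it from the regularization of Lasry and Lions \cite{LL86} and
include the proof to exhibit the constant.

\begin{lemma}
\label{l:dist}
Let $A\subset\R^n$ be nonempty and
$\delta_A(y)=\sup_{w\in\R^n}\big(\dist(w,A)^2-2\|y-w\|^2\big)$. Then
$\delta_A$ is $4$-smooth and
$\dist(\cdot,A)^2\le\delta_A\le2\dist(\cdot,A)^2$.
\end{lemma}
\begin{proof}
The choice $w=y$ gives the lower bound. The upper bound follows from
$(a+r)^2-2r^2\le2a^2$ with $a=\dist(y,A)$ and $r=\|y-w\|$. The function
$\delta_A+2\|\cdot\|^2$ is a supremum of affine functions and hence convex.
Moreover,
\[
\delta_A(y)-2\|y\|^2=\sup_{w}\Big(\inf_{x\in A}\big(\|x\|^2-2\langle x,w\rangle\big)-\|w-2y\|^2\Big)
\]
is concave, because the expression under the supremum is jointly concave in
$(w,y)$. Thus the Hessian of every mollification of $\delta_A$ lies between
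$-4\Id$ and $4\Id$. Passing to the limit shows that $\delta_A$ is $4$-smooth.
\end{proof}

\begin{lemma}[Correction]
\label{l:corr}
Let $A\subset\R^n$ be nonempty, and let $e\colon\R^n\to\R$ satisfy
$e(y)\le2\Omega(x,y)$ for all $x\in A$ and $y\in\R^n$. Then there exists a
nonnegative $\rho\in\cc^1(\R^n)$ with $\rho\ge e$ on $\R^n$ and $\rho=0$ on
$\overline A$. If the pieces are of class $\cc^{1,1}$, one can choose
$\rho\in\cc^{1,1}(\R^n)$. If $e(y)\le L\|y-x\|^2$ for all $x\in A$ and
$y\in\R^n$, one can choose $\rho$ to be $4L$-smooth.
\end{lemma}
\begin{proof}
For the last claim, take $\rho=L\delta_A$. For the others, let $\omega_R$ be
the largest of the moduli of continuity of the $\nabla f_i$ on the ball
$\{\|x\|\le R\}$, where $R=1,2,\dots$. Put $c_R=2^R(1+\sup\omega_R)$ and
$\omega=\sum_R\omega_R/c_R$. The function $\omega$ is continuous and
nondecreasing, $\omega(0)=0$, and
\begin{equation}
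\label{e:mod}
\Omega(x,y)\le m\,c_R\,\|y-x\|\,\omega(\|y-x\|)
\qquad\text{for }\|x\|,\|y\|\le R\;.
\end{equation}
If the pieces are of class $\cc^{1,1}$, then \eqref{e:mod} also holds with
$\omega(r)=r$ and other constants $c_R$.

Fix $a\in A$. To compute $\dist(y,A)$, it suffices to consider points $x\in A$
with $\|x\|\le2\|y\|+\|a\|$. Since every locally bounded function has a smooth
majorant, \eqref{e:mod} provides a nonnegative $\chi\in\cc^\infty(\R^n)$ with
\[
e(y)\le\chi(y)\,\dist(y,A)\,\omega(\dist(y,A))\qquad\text{for all }y\;.
\]
If $\omega(r)=r$, take $\rho=\chi\delta_A$. In general, take
\[
\rho=\chi\cdot\theta\big(\sqrt{\delta_A}\big)\;,
\qquad\text{where}\quad\theta(r)=\int_0^{2r}\omega(t)\,dt\;.
\]
The function $\theta$ is nondecreasing and satisfies
$r\omega(r)\le\theta(r)\le2r\omega(2r)$. By Lemma~\ref{l:dist}, we have
$\rho\ge e$ and $\theta(\sqrt{\delta_A})=o(\dist(\cdot,A))$. In particular,
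$\theta(\sqrt{\delta_A})$ vanishes on $\overline A$ and is differentiable
there with gradient zero. Outside of $\overline A$ it is of class $\cc^1$. As
$\delta_A$ is nonnegative and $4$-smooth, we have
$\|\nabla\delta_A\|^2\le8\delta_A$, and hence
\[
\big\|\nabla\,\theta\big(\sqrt{\delta_A}\big)\big\|\le\sqrt8\;\omega\big(2\sqrt{\delta_A}\big)\;.
\]
The right-hand side tends to zero at $\overline A$, so $\rho\in\cc^1(\R^n)$.
\end{proof}

\subsection{Representation results}
\label{sec:repr}

\begin{theorem}[Piecewise smooth functions are abs-smooth]
\label{t:main}
Let $f$ be a continuous selection of $f_1,\dots,f_m\in\cc^1(\R^n)$. Then there
are nonnegative functions $\rho_I\in\cc^1(\R^n)$ such that
\begin{equation}
\label{e:main}
f=\max_{I\in\mathcal I}\,\min_{i\in I}\,(f_i-\rho_I)\qquad\text{on }\R^n\;.
\end{equation}
If the pieces are of class $\cc^{1,1}$, the $\rho_I$ can be chosen of class
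$\cc^{1,1}$. Consequently,
\[
\cc^1_{\abs}(\R^n)=PC^1(\R^n)\qquad\text{and}\qquad
\cc^{1,1}_{\abs}(\R^n)=PC^{1,1}(\R^n)\;,
\]
and fewer than $2^{m+1}$ switching variables suffice. If the pieces are
$L$-smooth, the $\rho_I$ can be chosen $4L$-smooth, and the resulting form
satisfies \eqref{e:gamma} on all of $\R^n$ with $\gamma=5L/2$.
\end{theorem}
\begin{proof}
For $I\in\mathcal I$, Lemma~\ref{l:over} allows us to apply Lemma~\ref{l:corr}
with $A=A_I$ and $e=\min_{i\in I}f_i-f$. The resulting function $\rho_I$
satisfies $\min_{i\in I}f_i-\rho_I\le f$, with equality on $A_I$. Since the
sets $A_I$ cover $\R^n$, this proves \eqref{e:main}.

Adding one index at a time, we compute all the functions $\min_{i\in I}f_i$
with fewer than $2^m$ binary minima. After subtracting the $\rho_I$, at most
$2^m-2$ binary maxima remain, and Lemma~\ref{l:gates} gives the form. In the
$L$-smooth case, each $f_i-\rho_I$ differs from its tangent at $\bx$ by at
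most $\frac52L\|x-\bx\|^2$. Maxima and minima preserve this bound.
\end{proof}

\begin{remark}
The theorem also covers functions for which no evaluation procedure is given.
For example, the local solution of a parametric nonlinear program with $\cc^2$
data is piecewise $\cc^1$ in the parameter under the Mangasarian-Fromovitz,
constant rank, and strong second-order sufficient conditions \cite{RD95}. Its
components are therefore locally abs-smooth.
\end{remark}

The exponential number of switching variables cannot be avoided.

\begin{proposition}
\label{p:count}
There is a constant $c>0$ such that, for every $m\ge2$, some continuous
selection of the $m$ coordinate functions on $\R^m$ needs at least
$c\,2^{m/5}-m$ switching variables in every abs-smooth form.
\end{proposition}
\begin{proof}
Let $\mathcal S$ consist of the subsets of $[m]$ with $\lfloor m/2\rfloor$
elements. For $\mathcal A\subset\mathcal S$, define
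$f_{\mathcal A}(x)=\max_{I\in\mathcal A\cup\{[m]\}}\min_{i\in I}x_i$. At the
indicator vector of $I\in\mathcal S$, this function equals $1$ if
$I\in\mathcal A$ and $0$ otherwise.

Suppose that each $f_{\mathcal A}$ has a form with at most $s$ switching
variables. By \eqref{e:dir} and positive homogeneity,
$u\mapsto\Delta f_{\mathcal A}(0;\tau u)/\tau$ agrees with $f_{\mathcal A}$ on
$\{0,1\}^m$ for small $\tau>0$. This function has a form \eqref{e:form} with
$s$ switching variables and affine $F$ and $\varphi$. After thresholding at
$1/2$, the family of all such forms thus shatters $|\mathcal S|$ points.

A family of $\{0,1\}$-valued functions with $k$ real parameters, evaluated by
one algorithm with $N$ arithmetic operations and comparisons, has VC dimension
$\cO(kN)$ \cite{GJ95}. Here both $k$ and $N$ are $\cO((s+m)^2)$. Hence
$2^m/(m+1)\le|\mathcal S|=\cO((s+m)^4)$, and the claim follows.
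\end{proof}

\section{The piecewise linear subproblem}
\label{sec:sub}

For polyhedral $C$, the subproblem in \eqref{e:asfw} is treated in
\cite{KPWW23} by the adapted active signature method. This method first
minimizes the model over the closure of the signature domain containing the
current iterate, that is, of the region on which the linearized switching
variables keep their signs. It stops as soon as it has found a local
minimizer. It is conjectured in \cite[Sections~3.2 and~5]{KPWW23} that local
minimizers suffice for ASFW to reach a first-order minimal point, i.e., a
point $x\in C$ with $f'(x;v-x)\ge0$ for all $v\in C$. For an arbitrary form,
this is not the case.

\begin{example}[A linear function, continued]
\label{ex:jam}
Use the form of Example~\ref{ex:lin} with $C=[-1,1]$, $x_0\in(0,1]$, and any
step sizes. Suppose that $x_t>0$. In terms of the trial point
$x=x_t+\alpha_t(v-x_t)$, the initial signature domain is $\{x>b(x_t)\}$. The
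best feasible trial point in its closure is
\[
x_{t+1}=\max\big\{b(x_t),\;x_t-\alpha_t(1+x_t)\big\}>0\;.
\]
This point is a local minimizer of the subproblem, so the inner solver stops
there. All iterates are therefore positive, whereas the only first-order
minimal point of $f(x)=x$ on $C$ is $-1$.
\end{example}

\subsection{Convex abs-linearizations}
\label{sec:convex}

The failure in Example~\ref{ex:jam} cannot occur if all models are convex. By
\eqref{e:dir}, a concave kink of $f$ rules this out. We show that there is no
other obstruction.

\begin{theorem}[Convex forms]
\label{t:convex}
Let $f$ be a continuous selection of $f_1,\dots,f_m\in\cc^1(\R^n)$. The
following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item\label{c:i} There is an abs-smooth form of $f$ for which
$\Delta f(\bx;\cdot)$ is convex for every $\bx\in\R^n$.
\item\label{c:ii} $f'(x;u)+f'(x;-u)\ge0$ for all $x,u\in\R^n$.
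\item\label{c:iii} There are a set $J\subset[m]$ and nonnegative functions
$\rho_i\in\cc^1(\R^n)$ with $f=\max_{i\in J}(f_i-\rho_i)$.
\end{enumerate}
They hold in particular if $f$ is convex. When they hold, $m$ switching
variables suffice in \ref{c:i}. If the pieces are of class $\cc^{1,1}$, the
$\rho_i$ can be chosen of class $\cc^{1,1}$. If the pieces are $L$-smooth, the
$\rho_i$ can be chosen $4L$-smooth, and then $\gamma=5L/2$ in \eqref{e:gamma}.
\end{theorem}
\begin{proof}
Statement \ref{c:i} implies \ref{c:ii} by \eqref{e:dir} and
$\Delta f(x;0)=0$. Statement \ref{c:iii} implies \ref{c:i} by
Lemma~\ref{l:gates}, which also gives the number of switching variables and
the value of $\gamma$.

Assume \ref{c:ii}. Let $E_i$ be the interior of $\{f=f_i\}$ and
$J=\{i:E_i\ne\varnothing\}$. The finitely many closed sets $\{f=f_i\}$ cover
$\R^n$, so the union of their interiors is dense. Hence the sets
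$\overline{E_i}$, $i\in J$, cover $\R^n$.

Fix $x\in E_i$, $y\in\R^n$, and $\eta>0$, and use the notation \eqref{e:seg}.
Define $h$ and $h_k$ by \eqref{e:h}, now for a function $q\in\cc^1([0,1])$
with $q(0)=0$ and $q'(0)<g_i'(0)$. Since $g=g_i$ near $0$, we have $h(t)>0$
for small $t>0$.

Suppose that $h(1)\le0$. Then $h$ attains its maximum at some $\tau\in(0,1)$,
where its one-sided derivatives satisfy $h'_-(\tau)\ge0\ge h'_+(\tau)$. By
\ref{c:ii} we also have $h'_-(\tau)\le h'_+(\tau)$, so both vanish. Choose $k$
such that $h_k=h$ along a sequence $t_j\downarrow\tau$ with $t_j>\tau$. Then
\begin{equation}
\label{e:top}
h_k'(\tau)=0\qquad\text{and}\qquad h_k(t_j)\le h_k(\tau)\;.
\end{equation}
Consequently, whenever our choice of $q$ makes \eqref{e:top} impossible, we
obtain $f(y)>g(0)+q(1)$.

First take $q(t)=\sigma t$ with a slope
$\sigma\in[g_i'(0)-\Omega(x,y)-\eta,\,g_i'(0))$ which no piece attains. Then
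no $h_k'$ has a zero, which excludes \eqref{e:top}. Since
$f_i(y)\le g(0)+g_i'(0)+\Omega(x,y)$, letting $\eta\downarrow0$ gives
\[
f_i(y)-f(y)\le2\Omega(x,y)\;.
\]
If the pieces are $L$-smooth, let $K=L\|y-x\|^2$ and take
$q(t)=(g_i'(0)-\eta)t-\frac12(K+\eta)t^2$. Every $h_k$ is then strictly
convex, which again excludes \eqref{e:top}. Since
$f_i(y)\le g(0)+g_i'(0)+K/2$, we obtain
\[
f_i(y)-f(y)\le L\|y-x\|^2\;.
\]
Lemma~\ref{l:corr} with $A=E_i$ and $e=f_i-f$ now yields a function $\rho_i$
of the required smoothness such that $f_i-\rho_i\le f$, with equality on
$\overline{E_i}$. This proves \ref{c:iii}.
\end{proof}

\subsection{A model computed from function values}
\label{sec:model}

The corrections in Theorems~\ref{t:main} and \ref{t:convex} involve distances
to sets which may be hard to access. If one only wants a piecewise linear
model with the accuracy \eqref{e:gamma}, they can be dispensed with, at the
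price of a factor of order $m$ in $\gamma$. Algorithm~\ref{alg:model} uses the
pieces and a routine that evaluates $f$, which may contain arbitrary branches.
Each function $w_I$ in it is concave, so finding a point of $B_I$ is a convex
problem.

\begin{algorithm}[ht]
\caption{Piecewise linear model of a continuous selection}
\label{alg:model}
\begin{algorithmic}[1]
\REQUIRE Point $\bx$, continuous selection $f$ of $L$-smooth functions $f_1,\dots,f_m$
\STATE Let $\ell_i$ be the tangent of $f_i$ at $\bx$, and set $\mathcal A\leftarrow\varnothing$
\FORALL{$\varnothing\ne I\subsetneq[m]$}
\STATE $w_I\leftarrow\min_{i\in I}\ell_i-\max_{j\notin I}\ell_j$ and
$B_I\leftarrow\{y: w_I(y)>L\|y-\bx\|^2\}$
\IF{$B_I\ne\varnothing$}
\STATE Pick any $y_I\in B_I$, and add $I$ to $\mathcal A$ if $f(y_I)\ge\min_{i\in I}f_i(y_I)$
\ENDIF
\ENDFOR
\RETURN $p_{\bx}=\min_{i\in[m]}\ell_i+\sum_{I\in\mathcal A}\max(w_I,0)$
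\end{algorithmic}
\end{algorithm}

\begin{proposition}
\label{p:model}
Algorithm~\ref{alg:model} evaluates $f$ at most
$\sum_{j=0}^{n+1}\binom mj$ times, and
\[
|f(y)-p_{\bx}(y)|\le mL\|y-\bx\|^2\qquad\text{for all }y\in\R^n\;.
\]
\end{proposition}
\begin{proof}
If $B_I\ne\varnothing$, then
$\{(y,\tau):\max_{j\notin I}\ell_j(y)<\tau<\min_{i\in I}\ell_i(y)\}$ is an
open cell of the arrangement formed by the graphs of the $\ell_i$ in
$\R^{n+1}$. Different sets $I$ give different cells, so the first claim is the
standard bound on the number of cells.

Since $|f_i-\ell_i|\le\frac L2\|\cdot-\bx\|^2$, we have
$\min_{i\in I}f_i>\max_{j\notin I}f_j$ on $B_I$. Thus each point of $B_I$
satisfies exactly one of the closed conditions $f\ge\min_{i\in I}f_i$ and
$f\le\max_{j\notin I}f_j$. As $B_I$ is convex, the same condition holds on all
of $B_I$.

Now fix $y$ and an index $k$ with $f(y)=f_k(y)$. We have $w_I(y)>0$ exactly if
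$I$ is the set of indices above one of the gaps between consecutive distinct
values among the $\ell_i(y)$, and then $w_I(y)$ is the length of that gap.
There are at most $m-1$ such sets. Adding up the gaps below $\ell_k(y)$ gives
\[
\ell_k(y)=\min_{i\in[m]}\ell_i(y)+\sum_{I\ni k}\max(w_I(y),0)\;.
\]
If $y\in B_I$, the previous paragraph shows that $I\in\mathcal A$ if and only
if $k\in I$. If $y\notin B_I$, then $w_I(y)\le L\|y-\bx\|^2$. Therefore
$|p_{\bx}(y)-\ell_k(y)|\le(m-1)L\|y-\bx\|^2$, and it remains to add the bound
for $|f_k(y)-\ell_k(y)|$.
\end{proof}

\subsection{Convergence results}
\label{sec:rates}

We now insert our forms into the analyses of \cite{KPWW23} and \cite{TPW26}.
Their short arguments are repeated to make the constants explicit.

\begin{corollary}[ASFW for piecewise smooth functions]
\label{c:rates}
Let $f$ be a continuous selection of finitely many $L$-smooth functions, let
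$D$ be the diameter of $C$, and let $H=\max_Cf-\min_Cf$.
\begin{enumerate}[label=(\roman*)]
\item\label{r:i} With the form of Theorem~\ref{t:main} and
$\alpha_t=1/\sqrt{1+t}$, the iteration \eqref{e:asfw} satisfies
\[
\min_{0\le k<t}G_k\le\frac{H+5LD^2}{\sqrt t}\qquad\text{for }t\ge1\;.
\]
\item\label{r:ii} If $f$ satisfies the conditions of Theorem~\ref{t:convex}
and the form from that theorem is used, the same bound holds when each $v_t$
is only a local minimizer of the subproblem.
\item\label{r:iii} If $f$ is convex, that form, local minimizers, and
$\alpha_t=2/(t+2)$ yield $f(x_t)-\min_Cf\le20LD^2/(t+2)$ for $t\ge1$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\gamma=5L/2$ and $\varepsilon_k=f(x_k)-\min_Cf\in[0,H]$. By
\eqref{e:gamma},
$G_k\le(\varepsilon_k-\varepsilon_{k+1})/\alpha_k+\gamma\alpha_kD^2$.
Summation by parts and $\sum_{k<t}\alpha_k\le2\sqrt t$ give
$\sum_{k<t}G_k\le(H+2\gamma D^2)\sqrt t$, which proves \ref{r:i}. Local
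minimizers of a convex model are global, so \ref{r:ii} follows as well.

For \ref{r:iii}, let $x_*$ solve \eqref{e:p}. The model at $x_t$ is no larger
at $x_{t+1}$ than at $x_t+\alpha_t(x_*-x_t)$. Applying \eqref{e:gamma} at both
points and using the convexity of $f$, we obtain
$\varepsilon_{t+1}\le(1-\alpha_t)\varepsilon_t+2\gamma\alpha_t^2D^2$.
Induction yields $\varepsilon_t\le8\gamma D^2/(t+2)$ for $t\ge1$.
\end{proof}

With exact subproblem solutions, these arguments use nothing but
\eqref{e:gamma}. The bounds in \ref{r:i} and \ref{r:iii} then also hold for
the models of Algorithm~\ref{alg:model}, with $mL$ in place of $5L/2$.

\section{A counterexample for higher smoothness}
\label{sec:c2}

Our corrections are at best of class $\cc^{1,1}$, even if the pieces are
polynomials. In this section, we show that no other construction can reach
$\cc^2$ in general. Our function is a variant of the counterexample to the
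Pierce-Birkhoff conjecture in \cite{LLR26}, with a difference of Gram matrices
in place of a matrix product. The use of diagonal dominance, the sign of a
determinant, and two perturbations of a singular point is due to \cite{LLR26}.
That paper excludes max-min expressions in polynomials. Lemma~\ref{l:expand}
below lets us exclude arbitrary nestings of $\cc^2$ functions and absolute
values.

Identify $\R^{15}$ with the pairs $(X,Y)\in\R^{3\times3}\times\R^{2\times3}$,
and define
\begin{gather*}
P=X^\top X-Y^\top Y\;,\qquad \mu=\min_iP_{ii}-\sum_{i<j}|P_{ij}|\;,\\
\psi(X,Y)=\begin{cases}\mu&\text{if }\mu>0\text{ and }\det X>0\;,\\
0&\text{otherwise}\;.\end{cases}
\end{gather*}
If $\mu>0$, then $P$ is positive definite by diagonal dominance, so $X$ is
invertible. The sign of $\det X$ is therefore locally constant on $\{\mu>0\}$,
and $\psi$ is a continuous selection of finitely many quadratic forms.
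Moreover, $\psi(tx)=t^2\psi(x)$ for $t>0$, and $\psi$ vanishes on
\[
\Gamma=\{(QY,Y): Y\in\R^{2\times3},\ Q\in\R^{3\times2},\ Q^\top Q=\Id\}\;.
\]
We call a function \emph{invariant} if it is unchanged under
$(X,Y)\mapsto(UX,Y)$ for every orthogonal matrix $U$. Let $\mathcal N$ be the
vector space of continuous invariant functions which vanish on $\Gamma$.

\begin{lemma}
\label{l:forms}
Let $W\subset\R^{15}$ be an open set which meets $\Gamma$. A linear form
vanishing on $W\cap\Gamma$ is zero, and a quadratic form vanishing on
$W\cap\Gamma$ belongs to $\mathcal N$.
\end{lemma}
\begin{proof}
The admissible pairs $(Q,Y)$ form a connected analytic manifold, so a
polynomial vanishing on $W\cap\Gamma$ vanishes on $\Gamma$. The set $\Gamma$
is preserved by $X\mapsto UX$ for orthogonal $U$, and in particular by
$X\mapsto-X$. Every $Y$ occurs in $\Gamma$, and so does every $X$ of rank at
most two. The claim on linear forms follows by separating the parts which are
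odd and even in $X$.

Write a quadratic form vanishing on $\Gamma$ as $q_1(X)+b(X,Y)+q_2(Y)$ with
$b$ bilinear. By the same symmetry, both $b$ and $q_1+q_2$ vanish on $\Gamma$.
The matrices with orthonormal columns span $\R^{3\times2}$, so $b(QY,Y)=0$ for
\emph{all} $Q$. For $u,v,w\in\R^3$, choose $Q=ue_1^\top$ and
$Y=e_1v^\top+\lambda e_2w^\top$. The coefficient of $\lambda$ gives
$b(uv^\top,e_2w^\top)=0$. The same holds with $e_1$ and $e_2$ exchanged, and
hence $b=0$.

Finally, for orthogonal $U$, the quadratic form $q_1(UX)-q_1(X)$ vanishes on
all matrices of rank at most two. These include all matrices with at most two
nonzero entries, so this form is zero.
\end{proof}

\begin{lemma}[Second-order expansion]
\label{l:expand}
For every $g\in\cc^2_{\abs}(\R^{15})$, there are an open set $W$ meeting
$\Gamma$, a constant $c$, a linear form $\ell$, a quadratic form $q$, and a
function $\nu\in\mathcal N$ such that, for each $x\in W$,
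\begin{equation}
\label{e:expand}
g(tx)=c+t\,\ell(x)+t^2\big(q(x)+\nu(x)\big)+o(t^2)\qquad\text{as }t\downarrow0\;.
\end{equation}
\end{lemma}
\begin{proof}
We follow the evaluation of \eqref{e:form} and shrink $W$ finitely many times.
The coordinate functions have expansions \eqref{e:expand} on $W=\R^{15}$.
Suppose that $g_1,\dots,g_N$ have expansions on $W$, and collect their
coefficients in vectors $c,\ell,q,\nu$. For $\Phi\in\cc^2(\R^N)$, Taylor's
theorem shows that $\Phi(g_1,\dots,g_N)$ has the expansion
\[
\Phi(c)+t\,\nabla\Phi(c)^\top\ell
+t^2\Big(\nabla\Phi(c)^\top q+\tfrac12\ell^\top\nabla^2\Phi(c)\ell+\nabla\Phi(c)^\top\nu\Big)+o(t^2)\;,
\]
which is of the required type.

It remains to pass from a function $g$ satisfying \eqref{e:expand} to $|g|$.
By Lemma~\ref{l:forms}, one of the following cases occurs.
\begin{enumerate}[label=(\alph*)]
\item $c\ne0$.
\item $c=0$ and $\ell(p)\ne0$ for some $p\in W\cap\Gamma$. We shrink $W$ to a
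neighborhood of $p$ on which $\ell$ has a constant strict sign.
\item $c=0$, $\ell=0$, and $q(p)\ne0$ for some $p\in W\cap\Gamma$. Since
$\nu(p)=0$, we can shrink $W$ to a neighborhood of $p$ on which $q+\nu$ has a
constant strict sign.
\item $c=0$, $\ell=0$, and $q\in\mathcal N$.
\end{enumerate}
In the first three cases, $|g|$ has the expansion of $g$ multiplied by a fixed
sign. In the last case, $|g(tx)|=t^2|q(x)+\nu(x)|+o(t^2)$ and
$|q+\nu|\in\mathcal N$.
\end{proof}

\begin{theorem}[Sharpness]
\label{t:c2}
There is a convex continuous selection of finitely many quadratic forms on
$\R^{15}$ which does not agree near the origin with any function in
$\cc^2_{\abs}(\R^{15})$. In particular, $\cc^d_{\abs}(\R^n)\ne PC^d(\R^n)$ for
all $d\ge2$ and $n\ge15$.
\end{theorem}
\begin{proof}
Suppose first that $\psi$ agrees near the origin with a function in
$\cc^2_{\abs}(\R^{15})$. By Lemma~\ref{l:expand} and homogeneity,
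$\psi=q+\nu$ on an open set $W$ meeting $\Gamma$. As $\psi$ and $\nu$ vanish
on $\Gamma$, Lemma~\ref{l:forms} gives $q\in\mathcal N$. Thus $\psi$ coincides
on $W$ with an invariant function.

Take $(X,Y)\in W\cap\Gamma$. Since $X^\top X=Y^\top Y$, the polar
decomposition reads $X=U(Y^\top Y)^{1/2}$ with $U$ orthogonal. Since $X$ is
singular, there is a reflection $S$ with $\det S=-1$ and $SX=X$. For
$\varepsilon>0$, let
\[
X_\varepsilon=U(Y^\top Y+\varepsilon\Id)^{1/2}\;.
\]
The points $(X_\varepsilon,Y)$ and $(SX_\varepsilon,Y)$ tend to $(X,Y)$, so
both lie in $W$ for small $\varepsilon$. At both of them $P=\varepsilon\Id$,
while their determinants have opposite signs. Hence $\psi$ equals
$\varepsilon$ at one point and $0$ at the other, contradicting invariance.

To obtain a convex function, let $\psi_1,\dots,\psi_m$ be the quadratic pieces
of $\psi$ and set
\[
\tilde\psi=\psi+\sum_{i<j}|\psi_i-\psi_j|\;.
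\]
Given $x$ and $u$, there are pieces $\psi_i,\psi_j$ active at $x$ such that
\[
\psi'(x;u)+\psi'(x;-u)=\langle\nabla\psi_i(x)-\nabla\psi_j(x),u\rangle\;.
\]
To the corresponding sum for $\tilde\psi$, the term $|\psi_i-\psi_j|$
contributes twice the absolute value of this number, and the other added terms
contribute nonnegative amounts. Thus $\tilde\psi$ satisfies
Theorem~\ref{t:convex}\ref{c:ii}. Its pieces are quadratic forms and hence
$L$-smooth for some $L$, so it is a maximum of $5L$-smooth functions. It
follows that $\tilde\psi+\frac52L\|\cdot\|^2$ is convex. This function differs
from $\psi$ by an element of the vector space $\cc^2_{\abs}(\R^{15})$, which
proves the first claim. The second follows by adding dummy variables.
\end{proof}

\section{Summary and outlook}
\label{sec:final}

At the levels $\cc^1$ and $\cc^{1,1}$, the abs-smooth functions are exactly
the piecewise smooth functions. Since $\cc^{1,1}$ is the regularity on which
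the analysis of ASFW rests, that analysis applies to every continuous
selection of finitely many $L$-smooth functions. A form with convex
abs-linearizations exists whenever the function has no concave kink, and
Example~\ref{ex:jam} shows that the choice of the form can decide whether ASFW
with local subproblem solutions succeeds. Results which assume a form of class
$\cc^2$, in contrast, concern a strictly smaller class than $PC^2$ in
dimension $15$ and above.

Our representation theorems are existence results. They do not turn a code
with branches into a short code of elementary functions, and
Algorithm~\ref{alg:model} is only practical for few pieces. It would be useful
to identify classes of programs for which the corrections can be generated
automatically. We also do not know whether polynomially many switching
variables in $m$ suffice when $n$ is fixed, or in which dimension
$\cc^2_{\abs}$ first differs from $PC^2$. Finally, if a convex function does
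have a form of class $\cc^2$, it remains open whether it has one of class
$\cc^2$ with convex abs-linearizations.

\begin{thebibliography}{99}

\bibitem{BKS95}
S.~G. Bartels, L.~Kuntz, and S.~Scholtes.
Continuous selections of linear functions and nonsmooth critical point theory.
\emph{Nonlinear Anal.} 24 (1995), 385--407.

\bibitem{GJ95}
P.~W. Goldberg and M.~R. Jerrum.
Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by
real numbers. \emph{Mach. Learn.} 18 (1995), 131--148.

\bibitem{Gr13}
A.~Griewank.
On stable piecewise linearization and generalized algorithmic differentiation.
\emph{Optim. Methods Softw.} 28 (2013), 1139--1178.

\bibitem{KPWW23}
T.~Kreimeier, S.~Pokutta, A.~Walther, and Z.~Woodstock.
On a Frank-Wolfe approach for abs-smooth functions. arXiv:2303.09881, 2023.

\bibitem{LLR26}
Z.~Lai, L.-H. Lim, and J.~Ren.
Pierce-Birkhoff conjecture is false. arXiv:2609.10420, 2026.

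\bibitem{LL86}
J.-M. Lasry and P.-L. Lions.
A remark on regularization in Hilbert spaces.
\emph{Israel J. Math.} 55 (1986), 257--266.

\bibitem{Ov02}
S.~Ovchinnikov.
Max-min representation of piecewise linear functions.
\emph{Beitr\"age Algebra Geom.} 43 (2002), 297--302. Numbering as in
arXiv:math/0009026.

\bibitem{RD95}
D.~Ralph and S.~Dempe.
Directional derivatives of the solution of a parametric nonlinear program.
\emph{Math. Program.} 70 (1995), 159--172.

\bibitem{RW98}
R.~T. Rockafellar and R.~J.-B. Wets.
\emph{Variational Analysis}. Springer, 1998.

\bibitem{Sch12}
S.~Scholtes.
\emph{Introduction to Piecewise Differentiable Equations}. Springer, 2012.

\bibitem{TPW26}
S.~H. Tadinada, S.~Pokutta, and A.~Walther.
Abs-smooth Frank-Wolfe method: Primal-dual analysis, heavy ball momentum, and
inexact oracles. arXiv:2605.19828, 2026.

\bibitem{VZ89}
L.~Vesel\'y and L.~Zaj\'i\v{c}ek.
Delta-convex mappings between Banach spaces and applications.
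\emph{Dissertationes Math.} 289 (1989).

\bibitem{WG19}
A.~Walther and A.~Griewank.
Characterizing and testing subdifferential regularity in piecewise smooth
optimization. \emph{SIAM J. Optim.} 29 (2019), 1473--1501.

\end{thebibliography}

\end{document}
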